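\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Hbb}{\mathbb{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Worst-Case Rates of Cyclic Relaxed Douglas-Rachford Splitting for Consistent and Inconsistent Convex Feasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constants depending on $m$, the worst-case rates of the cyclic relaxed Douglas-Rachford algorithm for $m\ge3$ closed convex sets as functions of the relaxation parameter $\lambda\in[0,1]$. When fixed points exist, the worst-case length of the $k$th step, relative to the initial distance from them, has order $\min\{k^{-1/2},(1-\lambda)^{-1/2}k^{-1}\}$. When the sets intersect, it has order $k^{-1}+\lambda^{\Theta(k)}k^{-3/4}$. In particular, the exponent for the method of Borwein and Tam on intersecting sets is exactly $3/4$. Under a local linear error bound with large modulus $\kappa$, the estimate of Dinh, Jansen and Luke halves the error in $O(\kappa^2)$ iterations. We show that the correct order is $\kappa\min\{\kappa,(1-\lambda)^{-1/2}\}$ for $\lambda<1$, and that it is $\kappa$ for intersecting sets and every $\lambda$. All lower bounds come from polyhedra in dimension at most eight.
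\end{abstract}

\section{Introduction}
Let $A_1,\dots,A_m$ be closed subsets of a Euclidean space. The feasibility problem asks for a point of $\bigcap_jA_j$, and is called consistent or inconsistent according to whether there is one. Write $P_A$ for the projector onto $A$ and $R_A:=2P_A-\Id$. The relaxed Douglas-Rachford mapping of \cite{Luke05} is
\[
T_{i,j}:=\tfrac{\lambda}{2}(R_{A_i}R_{A_j}+\Id)+(1-\lambda)P_{A_j},\qquad \lambda\in[0,1],
\]
and the cyclic relaxed Douglas-Rachford algorithm \cite{LMT18,DJL} is
\begin{equation}\label{e:alg}
x^{k+1}=Tx^k,\qquad T:=T_{1,2}\circ T_{2,3}\circ\dots\circ T_{m-1,m}\circ T_{m,1}.
\end{equation}
It reduces to cyclic projections at $\lambda=0$ and to the method of Borwein and Tam \cite{BT14} at $\lambda=1$.

Dinh, Jansen and Luke \cite{DJL} analyze \eqref{e:alg} without assuming convexity or consistency, using the framework of \cite{LTT18}. For convex sets and a local error bound
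\begin{equation}\label{e:eb}
\dist(x,\Fix T)\le\kappa\|x-Tx\|,
\end{equation}
their rate \cite[Theorem 3]{DJL} is $(1-1/(m\kappa^2))^{1/2}$. Without an error bound, their averagedness estimate gives $\|x^k-x^{k+1}\|=O(k^{-1/2})$ whenever $\Fix T\ne\emptyset$. Neither estimate depends on $\lambda$ or on consistency. We ask how far they can be improved.

The orders $\kappa^{-2}$ and $k^{-1/2}$ are the right ones for the classical two-set Douglas-Rachford method, which rotates slowly when applied to subspaces at small angles \cite{BBNPW,DY16}. Such examples do not carry over to \eqref{e:alg}. For affine sets, the proof of \cite[Proposition 1]{DJL} shows that the shadows $P_{A_1}x^k$ are iterates of cyclic projections, and for subspaces the steps of that method are $o(1/k)$ \cite{BS16}. For cyclic projections onto intersecting convex sets, \cite[Theorem 3.2]{RZ23} gives $o(k^{-1/2})$. Rates for averaged mappings under H\"older error bounds are found in \cite{BLT17}. Borwein and Tam end \cite{BT15} by asking about convergence rates, and we know of no earlier lower bounds showing how the rate of \eqref{e:alg} depends on $\lambda$.

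Our examples use the fact that every set is projected onto twice per cycle, and that a polyhedron can present different faces to the two projections. For an inconsistent problem the faces can be arbitrary. For a consistent problem they are constrained, and the worst case is much milder.

Section \ref{s:notation} fixes the notation and Section \ref{s:fixed} constructs the examples. Section \ref{s:quant} proves upper bounds for convex sets with $\Fix T\neq\emptyset$, which match the examples for $m\ge3$ up to constants depending on $m$. Theorem \ref{t:general} shows that the worst-case step has order $\min\{k^{-1/2},(1-\lambda)^{-1/2}k^{-1}\}$. Theorem \ref{t:consistent} shows that for consistent problems the factor $(1-\lambda)^{-1/2}$ is replaced by a transient $\lambda^{\Theta(k)}k^{-3/4}$. Theorem \ref{t:linear} finds the worst linear rate under \eqref{e:eb} for $\lambda<1$, and for all $\lambda$ in the consistent case. The quadratic dependence on $\kappa$ in \cite{DJL} turns out to be optimal uniformly in $\lambda$, although it is linear for each fixed $\lambda<1$.

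\section{Notation and definitions}\label{s:notation}
Throughout, $m\ge2$, the sets $A_j$ are nonempty closed convex subsets of a Euclidean space $\Ebb$, and
\[
\eps:=1-\lambda .
\]
We read $\eps^{-1/2}$ as $+\infty$ when $\lambda=1$. The symbol $c_m$ denotes a positive constant depending only on $m$, whose value may change from line to line.

It is convenient to list the sets in the order in which they are visited. Put $C_0:=A_1$ and $C_i:=A_{m+1-i}$ for $1\le i<m$, and extend with period $m$. With
\[
S[C,C']:=\tfrac\lambda2(R_{C'}R_C+\Id)+\eps P_C=P_C-\lambda(\Id-P_{C'})R_C,
\]
we have $T=S[C_{m-1},C_m]\cdots S[C_0,C_1]$. The \emph{trajectory} of $x$ consists of $z_0:=x$ and $z_{i+1}:=S[C_i,C_{i+1}]z_i$, together with
\begin{gather*}
p_i:=P_{C_i}z_i,\qquad n_i:=z_i-p_i,\qquad w_i:=z_i-z_{i+1},\\
q_i:=P_{C_{i+1}}(p_i-n_i),\qquad r_i:=p_i-n_i-q_i .
\end{gather*}
These satisfy
\begin{gather}
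w_i=n_i+\lambda r_i,\qquad p_i=z_{i+1}+\lambda r_i,\qquad q_i=p_i-w_i-\eps r_i,\label{e:rel}\\
\ip{n_i}{a-p_i}\le0\quad(a\in C_i),\qquad \ip{r_i}{a-q_i}\le0\quad(a\in C_{i+1}).\label{e:normal}
\end{gather}
The first lemma is an exact form of the firm nonexpansiveness of one step.

\begin{lemma}[energy identity]\label{l:energy}
Let a hat denote the difference of corresponding quantities for one pair of trajectories, and a check the difference for another pair. Then
\begin{multline}\label{e:bilinear}
\ip{\hat n_i}{\check p_i}+\lambda\ip{\hat r_i}{\check q_i}\\
=\ip{\hat w_i}{\check z_{i+1}}+\lambda\ip{\hat w_i}{\check r_i}-\lambda\ip{\hat r_i}{\check w_i}-\lambda\eps\ip{\hat r_i}{\check r_i}
\end{multline}
and
\begin{equation}\label{e:energy}
\|\hat z_i\|^2-\|\hat z_{i+1}\|^2=2\ip{\hat n_i}{\hat p_i}+2\lambda\ip{\hat r_i}{\hat q_i}+\|\hat w_i\|^2+2\lambda\eps\|\hat r_i\|^2 .
\end{equation}
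The four terms on the right of \eqref{e:energy} are nonnegative, and their sum is at least $\eps\|\hat n_i\|^2$.
\end{lemma}
\begin{proof}
By \eqref{e:rel}, the left side of \eqref{e:bilinear} is $\ip{\hat w_i}{\check p_i}-\lambda\ip{\hat r_i}{\check w_i+\eps\check r_i}$. Now insert $\check p_i=\check z_{i+1}+\lambda\check r_i$. For \eqref{e:energy}, take the two pairs equal and use $\|\hat z_i\|^2-\|\hat z_{i+1}\|^2=2\ip{\hat w_i}{\hat z_{i+1}}+\|\hat w_i\|^2$. The signs follow from \eqref{e:normal}. The last claim follows from the identity $\eps\|\hat n_i\|^2+\lambda\|\hat n_i+\hat r_i\|^2=\|\hat w_i\|^2+\lambda\eps\|\hat r_i\|^2$.
\end{proof}

For the trajectories of $x$ and $y$, the sum of \eqref{e:energy} over $0\le i<m$ is $\D(x,y):=\|x-y\|^2-\|Tx-Ty\|^2$. Hence $T$ is nonexpansive, $\Fix T$ is closed and convex, and
\begin{equation}\label{e:avg}
\|(x-Tx)-(y-Ty)\|^2\le m\sum_{i<m}\|\hat w_i\|^2\le m\,\D(x,y).
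\end{equation}
Suppose $\Fix T\ne\emptyset$. For an orbit \eqref{e:alg} we write
\[
v_k:=x^k-x^{k+1},\quad \sigma_k:=\|v_k\|,\quad d_k:=\dist(x^k,\Fix T),\quad \Delta_k:=\sigma_k^2-\sigma_{k+1}^2 .
\]
Note that $\Delta_k=\D(x^k,x^{k+1})$. Both $\sigma_k$ and $d_k$ are nonincreasing, and \eqref{e:avg} gives the standard estimates
\begin{equation}\label{e:standard}
d_{k+1}^2\le d_k^2-\frac{\sigma_k^2}{m},\qquad \sigma_k^2\le\frac{m\,d_0^2}{k+1},\qquad \|v_k-v_{k+1}\|^2\le m\Delta_k .
\end{equation}
The \emph{worst-case residual} $W_m(\lambda,k)$ is the supremum of $\sigma_k/d_0$ over all $\Ebb$, all collections of $m$ sets with $\Fix T\ne\emptyset$, and all $x^0\notin\Fix T$. The same supremum over consistent collections is denoted $W^\cap_m(\lambda,k)$.

\section{Analysis of Fixed Points}\label{s:fixed}
This section constructs fixed points that are approached slowly.

\subsection{Prescribing the linearization}
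We start with a planar cycle in which the two projections onto a segment land at opposite endpoints.

\begin{lemma}\label{l:plane}
Let $m\ge3$ and $0<\lambda<1$. In $\R^2$ put $a:=(1,1)$, $b:=a-\frac\eps4(1,-1)$, $y^-:=(-\eps,0)$ and $y^+:=\lambda(b-y^-)$. Define, with period $m$,
\[
G_0:=[a,b],\qquad G_1=\dots=G_{m-2}:=\R\times\{0\},\qquad G_{m-1}:=\{0\}\times\R .
\]
Then
\begin{equation}\label{e:strict}
\ip{y^+-a}{b-a}<0,\qquad \ip{y^--b}{a-b}<0 .
\end{equation}
The trajectory $(g_i)$ of $g_0=y^+$ for the sets $(G_i)$ has period $m$, and $R_{G_{m-1}}g_{m-1}=y^-$. Every composition of $m$ consecutive steps is $\eps$-Lipschitz.
\end{lemma}
\begin{proof}
The inner products in \eqref{e:strict} equal $-\lambda\eps^2/8$ and $-\eps^2/8$, so $P_{G_0}y^+=a$ and $P_{G_0}y^-=b$. Thus $g_1$ has first coordinate $1$, and $S[G_1,G_1]$ preserves first coordinates. Moreover $S[G_{m-2},G_{m-1}](\xi,\eta)=(\eps\xi,0)$. This gives the Lipschitz bound and $g_{m-1}=(\eps,0)$. The reflection of this point is $y^-$, so $g_m=-\lambda(y^--b)=y^+$.
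\end{proof}

The next proposition shows that, for an inconsistent problem, the two occurrences of a set in \eqref{e:alg} can behave like unrelated subspaces. Lifting planar cycles to higher dimensions by convex hulls is also the device of \cite{CRW19}, where it is applied to under-relaxed projections.

\begin{proposition}[prescribed faces]\label{p:faces}
Let $m\ge3$ and $0<\lambda<1$. Let $U_i,V_i$ $(0\le i<m)$ be subspaces of a Euclidean space $\Hbb$. Put $V_m:=V_0$, $J:=\{i: U_i\ne V_i\}$ and
\[
L:=S[U_{m-1},V_m]\cdots S[U_0,V_1].
\]
There are polyhedra $C_0,\dots,C_{m-1}$ in $(\R^2)^J\times\Hbb$ and an $\eps$-Lipschitz mapping $T'$ of $(\R^2)^J$, with a fixed point $\bar y$, such that $T(y,h)=(T'y,Lh)$ near $(\bar y,0)$.
\end{proposition}
\begin{proof}
Let $\square$ be a cube centered at the origin of $\Hbb$. For $i\in J$ put
\[
Q_i:=\conv\bigl((\{a\}\times(U_i\cap\square))\cup(\{b\}\times(V_i\cap\square))\bigr)\subset\R^2\times\Hbb .
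\]
For $(y,h)$ near $(y^+,0)$ we have $P_{Q_i}(y,h)=(a,P_{U_i}h)=(P_{G_0}y,P_{U_i}h)$. Indeed, the projection inequality holds with equality at the points $(a,u)$. At a point $(b,v)$ it reads $\ip{y-a}{b-a}+\ip{h-P_{U_i}h}{v}\le0$, which follows from \eqref{e:strict} because $v$ is bounded. In the same way, $P_{Q_i}(y,h)=(P_{G_0}y,P_{V_i}h)$ near $(y^-,0)$.

For $i\notin J$ let $C_i:=\prod_{j\in J}G_{i-j}\times U_i$. For $i\in J$ let
\[
C_i:=\{(y,h): y_j\in G_{i-j}\ \text{for } j\in J\setminus\{i\},\ (y_i,h)\in Q_i\}.
\]
Consider the points $((g_{i-j})_{j\in J},0)$, indexed by $i$. By Lemma \ref{l:plane}, near the $i$th of them $S[C_i,C_{i+1}]$ acts as $S[G_{i-j},G_{i+1-j}]$ on $y_j$ and as $S[U_i,V_{i+1}]$ on $h$. These points therefore form a periodic trajectory. The claim follows by continuity, with $T'$ the product of the planar cycles.
\end{proof}

We now choose the faces so that $L$ has an eigenvalue near $1$ with a large imaginary part.

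\begin{proposition}[a slow eigenvalue]\label{p:eigen}
Let $m\ge3$.
\begin{enumerate}[(i)]
\item Let $\lambda\in[0,1]$ and $\mu\in(0,1)$. There is a consistent collection of subspaces of $\R^2$ with property (P) below.
\item Let $\lambda\in[\frac12,1)$ and $\beta\in(0,\frac12]$. There is a collection of polyhedra in $\R^8$ with property (P) for some $\mu\in\C$ satisfying
\[
|\mu|\ge1-3\beta^2,\qquad |1-\mu|\ge\tfrac14\min\{\beta,\eps^{-1/2}\beta^2\}.
\]
\end{enumerate}
Property (P) is the following. The mapping $T$ has a unique fixed point $\bar x$. The bound \eqref{e:eb} holds on a ball around $\bar x$ with $\kappa=2+|1-\mu|^{-1}$. For some $x^0\neq\bar x$ in this ball and all $k$,
\[
d_k=|\mu|^kd_0,\qquad\sigma_k=|1-\mu|\,|\mu|^kd_0 .
\]
\end{proposition}
\begin{proof}
Let $L$ be linear and nonexpansive with $L^2=\mu L\ne0$ and $\mu\neq1$. Then $L$ acts on its range as multiplication by $\mu$, and $(\Id-L)^{-1}=\Id+L/(1-\mu)$ has norm at most $1+|1-\mu|^{-1}$. A $\frac12$-Lipschitz mapping with a fixed point satisfies \eqref{e:eb} with constant $2$. So (P) holds if $T=L$, or if $T$ is locally the product of these two kinds of mappings. Uniqueness follows because $\Fix T$ is convex.

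Part (i). Let $C_0=U$ and $C_{m-1}=V$ be lines through $0$ with $\cos^2\angle(U,V)=\mu$, and let the other sets be $\R^2$. Since $S[U,\R^2]=P_U$, we have $T=TP_U$. Since $P_{C'}S[C,C']=P_{C'}P_C$ for a subspace $C'$, we have $P_UT=P_UP_VP_U=\mu P_U$. Hence $T^2=\mu T\ne0$.

Part (ii). Put $\alpha:=\min\{1,\eps^{-1/2}\beta\}$. Apply Proposition \ref{p:faces} in $\Hbb=\C^2$ with
\[
U_0=\C(1,0),\qquad V_1=\C(1,\ii\beta),\qquad U_1=\C u,\quad u:=(1,\alpha),
\]
and all other subspaces equal to $\Hbb$. Then $J=\{0,1\}$, and $L=P_{U_1}S[U_0,V_1]$ is complex linear with range in $\C u$. The complement of $V_1$ is spanned by $(\ii\beta,1)$, and $R_{U_0}u=(1,-\alpha)$. Therefore
\[
S[U_0,V_1]u=(1,0)+\lambda\frac{\alpha+\ii\beta}{1+\beta^2}\,(\ii\beta,1).
\]
Projecting onto $\C u$ gives $Lu=\mu u$, where
\[
\mu=\frac{1}{1+\alpha^2}\Bigl(1+\lambda\frac{(\alpha+\ii\beta)^2}{1+\beta^2}\Bigr),\qquad
1-\mu=\frac{\eps\alpha^2+\lambda\beta^2+\alpha^2\beta^2-2\ii\lambda\alpha\beta}{(1+\alpha^2)(1+\beta^2)} .
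\]
The real part of $1-\mu$ is at most $3\beta^2$, and its imaginary part has modulus at least $\alpha\beta/4$.
\end{proof}

\subsection{Conical examples}
Lemma \ref{l:plane} requires inconsistency and $\lambda<1$. In the next example the two faces of a cone are kept apart by a slowly decaying component of the iterate itself. This component has room to carry a faster rotation of amplitude $k^{-1/4}$ and frequency $k^{-1/2}$.

\begin{proposition}[a cone and a plane]\label{p:cone}
For $m\ge2$, $\lambda\in(0,1]$ and $k\ge1$,
\[
W_m^\cap(\lambda,k)\ge\tfrac1{40}\lambda^{3mk}k^{-3/4}.
\]
The bound is attained by an example in $\R^4$ in which $A_1$ is a cone with four generators and $A_2=\dots=A_m$ is a plane.
\end{proposition}
\begin{proof}
Put $\Lambda:=\lambda^{m(k+1)}$ and $\tau:=\Lambda k^{-1/4}/7$. Define acute angles by $\sin\theta=\Lambda/(8(k+1))$ and $\sin\omega=(2k)^{-1/2}$. In $\C\times\C$ let
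\[
U:=\R\times\R,\qquad V:=e^{-\ii\theta}\R\times e^{-\ii\omega}\R .
\]
Let $C_0$ be the convex cone generated by $(1,\pm2\tau)\in U$ and $(e^{-\ii\theta},\pm2\tau e^{-\ii\omega})\in V$, and let $C_1=\dots=C_{m-1}:=V$.

For $z=(\zeta_1,\zeta_2)$, the \emph{$U$-coordinates} $(\xi_j,\eta_j)$ are the real and imaginary parts of $\zeta_j$. The \emph{$V$-coordinates} are those of $e^{\ii\theta}\zeta_1$ and $e^{\ii\omega}\zeta_2$. Consider the conditions
\begin{equation}\label{e:cond}
|\xi_2|\le2\tau\xi_1,\qquad 2\tau|\eta_2|\sin\omega\le\eta_1\sin\theta .
\end{equation}
If \eqref{e:cond} holds in $U$-coordinates, then $P_{C_0}z=P_Uz$. Indeed, the first inequality gives $P_Uz\in C_0$, and the second says that $z-P_Uz$ has nonpositive inner product with the generators in $V$. Likewise, if \eqref{e:cond} holds in $V$-coordinates, then $P_{C_0}R_Vz=P_Vz$. Thus $Tz_0=Lz_0$ for
\[
L:=S[V,V]^{m-1}S[U,V],
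\]
provided that $z_0$ satisfies \eqref{e:cond} in $U$-coordinates and $z_{m-1}$ satisfies it in $V$-coordinates.

The mapping $L$ acts separately on the two factors. In the factor with angle $\varphi\in\{\theta,\omega\}$, it sends the point with $U$-coordinates $(\xi,\eta)$ to the point with $V$-coordinates
\begin{equation}\label{e:block}
(\xi',\eta')=\bigl(\xi\cos\varphi,\ \lambda^{m-1}(\eps\xi\sin\varphi+\lambda\eta\cos\varphi)\bigr).
\end{equation}
Each step $S[V,V]$ contributes one factor $\lambda$ to $\eta'$. The new $U$-coordinates are $(\xi'\cos\varphi+\eta'\sin\varphi,\ \eta'\cos\varphi-\xi'\sin\varphi)$.

Take $x^0:=(1+\ii,\tau)$ and follow the linear iteration. The two components keep modulus at most $\sqrt2$ and $\tau$ at every step. By induction, the $U$-coordinates $(\xi^l,\eta^l)$ of the first component of $L^lx^0$ satisfy, for $l\le k+1$,
\[
\xi^l\ge\cos^{2l}\theta\ge0.99,\qquad \eta^l\ge\lambda^{ml}\cos^{2l}\theta-\sqrt2\,l\sin\theta\ge\Lambda/2 .
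\]
Just before the last step from $L^lx^0$ to $L^{l+1}x^0$, with $l\le k$, its $V$-coordinates are at least $\xi^l\cos\theta\ge\frac12$ and $\eta^{l+1}\ge\Lambda/2$. Since
\[
2\tau^2\sin\omega=\frac{\sqrt2\,\Lambda^2}{49k}\le\frac{\Lambda^2}{32k}\le\frac\Lambda2\sin\theta,
\]
all required instances of \eqref{e:cond} hold. Hence $x^l=L^lx^0$ for $l\le k+1$.

Let $L_2$ be the action of $L$ on the second factor. It has norm at most $1$ and determinant $\lambda^m\cos^2\omega$, so its smaller singular value is at least this determinant. By \eqref{e:block}, $|\tau-L_2\tau|=(1-\lambda^{m-1}\eps)\tau\sin\omega\ge\frac34\tau\sin\omega$. As $\cos^{2k}\omega\ge\frac12$, we get
\[
\sigma_k\ge|L_2^k(\tau-L_2\tau)|\ge\tfrac38\lambda^{mk}\tau\sin\omega\ge\frac{3}{56\sqrt2}\lambda^{3mk}k^{-3/4}.
\]
Finally $0\in\Fix T$, so $d_0\le\|x^0\|\le1.43$.
\end{proof}

At $\lambda=1$, inconsistency allows the rotation to have amplitude of order one.

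\begin{proposition}\label{p:one}
For $m\ge2$ and $k\ge1$ we have $W_m(1,k)\ge\frac15k^{-1/2}$, with a polyhedral example in $\R^5$.
\end{proposition}
\begin{proof}
Let $\sin\omega=(2k)^{-1/2}$, $\delta:=1/(16k)$ and $M:=2/\delta$. In $\R^3$ put $e:=(0,0,1)$, $u:=(0,-\delta,1)$ and $u':=(-\delta,0,1)$. In $\R^3\times\C$ put
\begin{gather*}
U:=\R u\times\R,\qquad V:=\R u'\times e^{-\ii\omega}\R,\qquad Z:=\R e\times\R,\\
\bar x:=((M,0,0),0),\qquad g:=((M,M,0),0).
\end{gather*}
Let $C_0$ be the convex cone generated by $(u,\pm1)$ and $(u',\pm e^{-\ii\omega})$, and let $C_1=\dots=C_{m-1}:=g+Z$.

Call $\zeta=(s,f)$ \emph{good} if $\|s\|\le1$, $\|s-e\|\le\frac14$ and $|f|\le\frac12$. If $\zeta$ is good or zero, then
\[
P_{C_0}(\bar x+\zeta)=P_U\zeta,\qquad P_{C_0}(g-\bar x+\zeta)=P_V\zeta .
\]
For the first identity, note that $P_U\zeta\in C_0$, because $\ip{s}{u}/\|u\|^2\ge\frac12$ for good $\zeta$. The vector $\bar x+\zeta-P_U\zeta$ is orthogonal to $U$, and its inner product with each generator in $V$ is at most $-M\delta+2=0$. The second identity is symmetric.

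The reflector $R_Z$ preserves goodness, and $\bar x$ and $g$ are orthogonal to $Z$. For good or zero $\zeta$, direct substitution therefore gives
\begin{align*}
S[C_0,C_1](\bar x+\zeta)&=\bar x+g+S[U,Z]\zeta,\\
S[C_1,C_0](\bar x+g+\zeta)&=\bar x+S[Z,V]\zeta .
\end{align*}
Also $S[C_1,C_1]=\Id$. In particular $\bar x\in\Fix T$.

Start from $x^0=\bar x+(e,\frac12)$. The lines $\R u$ and $\R u'$ make an angle with $\R e$ whose sine is at most $\delta$, so each of the two nontrivial steps moves $s$ by at most $\delta$. Since $2(k+1)\delta\le\frac14$, the point $\zeta$ stays good for $k+1$ cycles. Each cycle multiplies $f$ by $e^{-\ii\omega}\cos\omega$. Hence $\sigma_k\ge\frac12\cos^k\omega\,\sin\omega\ge\frac14k^{-1/2}$, while $d_0\le\sqrt5/2$.
\end{proof}

\section{Quantitative convergence analysis}\label{s:quant}
We now show that the examples are extremal. Throughout this section $\Fix T\ne\emptyset$.

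\subsection{General convex sets}
The next lemma is related to angle-boundedness \cite{BH77}. We will sum it with linear weights, as in the classical analysis of the proximal point method \cite{BL78}.

\begin{lemma}[three-point inequality]\label{l:three}
Let $\bar x\in\Fix T$, mark its trajectory with bars, and put $D_k:=\D(x^k,\bar x)$. Using the trajectory of $x^k$, define
\[
F_k:=\sum_{i<m}\bigl(\ip{\bar n_i}{\bar p_i-p_i}+\lambda\ip{\bar r_i}{\bar q_i-q_i}\bigr).
\]
Then $F_k\ge0$ and $\sigma_k^2+2F_k\le mD_k$. Let hats refer to the pair $(x^{k+1},\bar x)$ and checks to the pair $(x^k,x^{k+1})$. Then
\begin{equation}\label{e:three}
\sigma_{k+1}^2\le F_k-F_{k+1}+(m-1)\sqrt{D_{k+1}\Delta_k}+\lambda\sum_{i<m}\bigl(\ip{\hat r_i}{\check w_i}-\ip{\hat w_i}{\check r_i}\bigr).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{e:normal}, $0\le\ip{\bar n_i}{\bar p_i-p_i}\le\ip{n_i-\bar n_i}{p_i-\bar p_i}$, and likewise for $r_i,q_i$. With \eqref{e:energy} and \eqref{e:avg}, this proves the first two claims.

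Next, \eqref{e:normal} for the trajectory of $x^{k+1}$ gives $\ip{\hat n_i}{\check p_i}\le-\ip{\bar n_i}{\check p_i}$ and $\ip{\hat r_i}{\check q_i}\le-\ip{\bar r_i}{\check q_i}$. So the sum over $i<m$ of the left side of \eqref{e:bilinear} is at most $F_k-F_{k+1}$. On the right side we use $\sum_{i<m}\hat w_i=v_{k+1}$ and $\check z_{i+1}=v_{k+1}+\sum_{i<l<m}\check w_l$ to get
\[
\sum_{i<m}\ip{\hat w_i}{\check z_{i+1}}=\sigma_{k+1}^2+\sum_{i<l<m}\ip{\hat w_i}{\check w_l}.
\]
Put $\hat a^2:=\sum_{i<m}\|\hat w_i\|^2$ and $\hat b^2:=2\lambda\eps\sum_{i<m}\|\hat r_i\|^2$, and define $\check a,\check b$ in the same way. By \eqref{e:energy},
\begin{equation}\label{e:ab}
\hat a^2+\hat b^2\le D_{k+1},\qquad \check a^2+\check b^2\le\Delta_k .
\end{equation}
The double sum and the terms $\lambda\eps\ip{\hat r_i}{\check r_i}$ together contribute at most $(m-1)\hat a\check a+\frac12\hat b\check b\le(m-1)\sqrt{D_{k+1}\Delta_k}$.
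\end{proof}

\begin{theorem}[worst-case residual]\label{t:general}
Let $k\ge1$.
\begin{enumerate}[(i)]
\item If $m\ge2$ and $\lambda\in[0,1)$, every orbit satisfies
\[
\sigma_k\le\Bigl(m+\sqrt{\frac{\lambda}{2(1-\lambda)}}\Bigr)\frac{d_0}{k}.
\]
\item If $m\ge3$ and $\lambda\in[0,1]$, then
\[
\tfrac1{48}\Phi\le W_m(\lambda,k)\le(m+1)\Phi,\qquad \Phi:=\min\Bigl\{\frac1{\sqrt k},\ \frac1{k\sqrt{1-\lambda}}\Bigr\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i). Take $\bar x=P_{\Fix T}x^0$, so that $\sum_kD_k\le d_0^2$. Put $s:=\sqrt{\lambda/(2\eps)}$ and $\Gamma:=m-1+s$. The last term of \eqref{e:three} is at most $s(\hat b\check a+\hat a\check b)$. By \eqref{e:ab},
\[
\sigma_{k+1}^2\le F_k-F_{k+1}+\Gamma\sqrt{D_{k+1}\Delta_k}.
\]
Multiply by $k+1$ and sum over $k<K$. By the Cauchy-Schwarz inequality,
\[
\sum_{k\le K}k\sigma_k^2\le\sum_{k<K}F_k+\Gamma d_0Y,
\]
where
\[
Y^2:=\sum_{k<K}(k+1)^2\Delta_k=\sum_{k<K}(2k+1)\sigma_k^2-K^2\sigma_K^2 .
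\]
Consequently
\[
K^2\sigma_K^2+Y^2\le\sum_{k<K}(\sigma_k^2+2F_k)+2\Gamma d_0Y\le(m+\Gamma^2)d_0^2+Y^2 .
\]
It remains to note that $m+\Gamma^2\le(m+s)^2$.

Part (ii). The upper bound follows from (i) and \eqref{e:standard}. For the lower bound, recall that $(1-\frac1{2k})^k\ge\frac12$. If $\lambda<\frac12$, Proposition \ref{p:eigen}(i) with $\mu=1-\frac1{2k}$ gives $\sigma_k/d_0\ge\frac1{4k}\ge\Phi/6$. If $\frac12\le\lambda<1$, Proposition \ref{p:eigen}(ii) with $\beta^2=\frac1{6k}$ gives $|\mu|^k\ge\frac12$ and $|1-\mu|\ge\Phi/24$. The case $\lambda=1$ is Proposition \ref{p:one}.
\end{proof}

\subsection{Consistent problems}
We first move the nearest fixed point into the intersection.

\begin{lemma}\label{l:normalize}
Let the problem be consistent and $d_0>0$. In estimating the ratios $\|x^k-x^l\|/d_0$, we may assume that $0\in\bigcap_iC_i$ and $\|x^0\|=d_0=1$.
\end{lemma}
\begin{proof}
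Let $\bar x=P_{\Fix T}x^0$. Comparing its trajectory with a point of the intersection in \eqref{e:energy} gives $\bar w_i=0$ and $\lambda\eps\bar r_i=0$. If $\lambda<1$, then $\bar n_i=0$ by \eqref{e:rel}, so $\bar x\in\bigcap_iC_i$.

If $\lambda=1$, then $P_{C_i}\bar x=\bar p_i=\bar q_i\in C_{i+1}$. Hence $\dist(\bar x,C_{i+1})\le\dist(\bar x,C_i)$, and equality holds around the cycle. So all $\bar p_i$ equal one point $\bar p\in\bigcap_iC_i$. With $\bar n:=\bar x-\bar p$ we have $\bar n_i=\bar n=-\bar r_i$, and \eqref{e:normal} shows that $\bar n\perp C_i-\bar p$ for every $i$. Therefore $T$ commutes with translation by $\bar n$, and we may replace $(x^0,\bar x)$ by $(x^0-\bar n,\bar p)$.

In both cases, translate and rescale.
\end{proof}

The next lemma says that the offsets $n_i$ vary slowly. For $\lambda=1$ the bound on their increments is due to Borwein and Tam \cite[Lemmas 2.5 and 2.6]{BT15}.

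\begin{lemma}\label{l:sums}
Let $0\in\bigcap_iC_i$ and $\lambda\ge\frac12$, and consider a trajectory with $\|z_0\|\le1$. Then $z_i,p_i,q_i,n_i,r_i$ lie in the closed unit ball. Each of the following nonnegative sequences has sum at most an absolute constant:
\begin{gather*}
\ip{n_i}{p_i},\quad \ip{r_i}{q_i},\quad \|w_i\|^2,\quad \eps\|r_i\|^2,\quad \eps\|n_i\|^2,\\
\|n_i-n_{i+1}\|^2,\quad \bigl|\|n_i\|^2-\|n_{i+1}\|^2\bigr|,\quad \|p_i-p_{i+1}\|^2,\quad \|q_i-p_{i+1}\|^2 .
\end{gather*}
\end{lemma}
\begin{proof}
Projectors, their complements and reflectors are nonexpansive and fix $0$. The first five sums are bounded by Lemma \ref{l:energy}, applied with the zero trajectory. From \eqref{e:rel},
\begin{equation}\label{e:qp}
p_i-p_{i+1}=n_{i+1}+\lambda r_i,\qquad q_i-p_{i+1}=n_{i+1}-n_i-\eps r_i .
\end{equation}
Since $q_i\in C_{i+1}$, we have $\ip{n_{i+1}}{q_i-p_{i+1}}\le0$. This yields
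\[
\|n_{i+1}-n_i\|^2+\|n_{i+1}\|^2-\|n_i\|^2\le\eps\bigl(\|n_{i+1}\|^2+\|r_i\|^2\bigr).
\]
Summation bounds the sixth sum. The same inequality bounds the positive variation of the bounded sequence $\|n_i\|^2$, and hence its total variation. The last two sums follow from $p_i-p_{i+1}=w_i-(n_i-n_{i+1})$ and \eqref{e:qp}.
\end{proof}

The key to the consistent case is that the signed area swept out by two trajectories is bounded. As a result, an orbit spreads out no faster than a random walk.

\begin{lemma}[diffusive bound]\label{l:diffusive}
If the problem is consistent and $\lambda\ge\frac12$, then for every integer $h\ge1$
\[
\sum_{k\ge0}\|x^{k+h}-x^k\|^2\le c_m\,h\,d_0^2 .
\]
\end{lemma}
\begin{proof}
Normalize as in Lemma \ref{l:normalize}. For real sequences write $s_i\preceq t_i$ if all partial sums of $s_i-t_i$ are at most $c_m$. Write $s_i\approx t_i$ if also $t_i\preceq s_i$. For sequences of vectors put $B_i(a,b):=\ip{a_i-a_{i+1}}{b_i}$, and observe that
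\[
B_i(a,b)+B_i(b,a)=\ip{a_i}{b_i}-\ip{a_{i+1}}{b_{i+1}}+\ip{a_i-a_{i+1}}{b_i-b_{i+1}} .
\]

Take any two trajectories starting in the unit ball, and mark the second with primes. By Lemma \ref{l:sums} and the Cauchy-Schwarz inequality,
\begin{equation}\label{e:skew}
B_i(p,p')+B_i(p',p)\approx0,\qquad B_i(n,n')+B_i(n',n)\approx0 .
\end{equation}
The points $q_i'$ and $p_{i+1}'$ lie in $C_{i+1}$. So \eqref{e:normal} and the first two sums of Lemma \ref{l:sums} give
\begin{equation}\label{e:cross}
\ip{n_{i+1}}{q_i'}\preceq0,\qquad \lambda\ip{r_i}{q_i'}\preceq0,\qquad \ip{n_{i+1}}{p_{i+1}'}\preceq0 .
\end{equation}
By \eqref{e:qp}, the first two expressions add up to $\ip{p_i-p_{i+1}}{q_i'}\approx B_i(p,p')$. Thus $B_i(p,p')\preceq0$. Exchanging the trajectories and using \eqref{e:skew}, we obtain $B_i(p,p')\approx0$.

It follows that $\ip{n_{i+1}}{q_i'}\approx-\lambda\ip{r_i}{q_i'}\succeq0$. Combining this with the third relation in \eqref{e:cross} and with \eqref{e:qp}, we get
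\[
0\preceq\ip{n_{i+1}}{q_i'-p_{i+1}'}=\ip{n_{i+1}}{n_{i+1}'-n_i'-\eps r_i'}\approx-B_i(n',n).
\]
Exchanging the trajectories again, we conclude that $B_i(n,n')\approx0$.

Now let $a$ be either of the sequences $p$ and $n$ for the trajectory of $x^0$. Put $b_i:=a_{i+mh}$ with $h\ge0$. This is the corresponding sequence for the trajectory of $x^h$, which also starts in the unit ball. With constants independent of $h$,
\begin{align*}
\|b_{i+m}-a_i\|^2-\|b_i-a_i\|^2&=\|b_{i+m}\|^2-\|b_i\|^2+2\sum_{j<m}\ip{b_{i+j}-b_{i+j+1}}{a_i}\\
&\approx2\sum_{j<m}B_{i+j}(b,a)\approx0 .
\end{align*}
Induction on $h$ gives $\sum_i\|a_{i+mh}-a_i\|^2\le c_mh$. The lemma follows because $x^k=p_{mk}+n_{mk}$.
\end{proof}

For $\lambda<1$ the increments of the offsets are damped. The next lemma transfers this damping to the whole step.

\begin{lemma}[damping]\label{l:damping}
If the problem is consistent, $\frac12\le\lambda<1$ and $K$ is an integer with $\eps K\ge1$, then
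\[
\sigma_{4K}\le c_m\bigl(d_0/K+\lambda^{K/96}\sigma_K\bigr).
\]
\end{lemma}
\begin{proof}
Normalize as in Lemma \ref{l:normalize} and apply Lemma \ref{l:three} with $\bar x=0$, so that $F_k=0$. For the trajectory of $x^0$ write $w_i^k:=w_{mk+i}$, $n_i^k:=n_{mk+i}$ and $N_k:=n_{mk}$. Put
\[
e_k:=D_k+D_{k+1}+\sum_{i=mk}^{m(k+2)-1}\|n_i-n_{i+1}\|^2 .
\]
By Lemma \ref{l:sums}, $\sum_ke_k\le c_m$.

\emph{Step 1: a recursion.} Since $\lambda r_i=w_i-n_i$, the last term of \eqref{e:three} equals
\[
\sum_{i<m}\Bigl(\ip{w_i^k}{n_i^k}-\ip{w_i^{k+1}}{n_i^{k+1}}-\ip{n_i^k+n_i^{k+1}}{w_i^k-w_i^{k+1}}\Bigr).
\]
Replacing $n_i^k+n_i^{k+1}$ by $N_k+N_{k+1}$ costs at most $c_m\sqrt{e_k\Delta_k}$. We have $\sum_{i<m}w_i^k=v_k$ and
\begin{multline*}
\ip{N_k+N_{k+1}}{v_k-v_{k+1}}\\
=2\ip{N_k}{v_k}-2\ip{N_{k+1}}{v_{k+1}}-\ip{N_k-N_{k+1}}{v_k+v_{k+1}} .
\end{multline*}
Lemma \ref{l:energy} gives $\eps\|N_k-N_{k+1}\|^2\le\Delta_k$. So the last inner product is at most $2\sigma_k\sqrt{\Delta_k/\eps}\le\frac12\sigma_k^2+2\Delta_k/\eps$. Put
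\[
H_k:=\sum_{i<m}\ip{w_i^k}{n_i^k}-2\ip{N_k}{v_k}.
\]
Using $\sigma_k^2=\sigma_{k+1}^2+\Delta_k$, we arrive at
\begin{equation}\label{e:rec}
\sigma_k^2\le2(H_k-H_{k+1})+c_m\sqrt{e_k\Delta_k}+6\Delta_k/\eps .
\end{equation}

\emph{Step 2: $\sum_k|H_k|\le c_m$.} First, $|H_k+\ip{N_k}{v_k}|=|\sum_{i<m}\ip{w_i^k}{n_i^k-N_k}|\le c_me_k$. Second,
\[
\ip{N_k}{v_k}=\ip{N_k}{p_{mk}-p_{m(k+1)}}+\tfrac12\bigl(\|N_k\|^2-\|N_{k+1}\|^2\bigr)+\tfrac12\|N_k-N_{k+1}\|^2 .
\]
By \eqref{e:normal} and \eqref{e:energy}, the first term lies between $0$ and
\[
\ip{N_k-N_{k+1}}{p_{mk}-p_{m(k+1)}}\le\Delta_k/2,
\]
and $\sum_k\Delta_k\le\sigma_0^2\le4$. The other two terms are absolutely summable by Lemma \ref{l:sums}.

\emph{Step 3: weighted summation.} By Step 2 there are $k_0\in[K,2K)$ and $k_1\in[4K,5K)$ with $|H_{k_0}|,|H_{k_1}|\le c_m/K$. Put $\eta:=\eps/12$ and define
\[
\psi_{k_0}:=\eta^{-1}(1+\eta)^{-K},\qquad \psi_{k+1}:=\psi_k+\min\{1,\eta\psi_k\}.
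\]
Then $\psi_{k_0+K+j}=\eta^{-1}+j$ for $j\ge0$, and $\psi_k\le17K$ for $k\le k_1$. All sums below run over $k_0\le k<k_1$. Set
\[
\Omega:=\sum\psi_k\sigma_k^2,\qquad Z:=\eta^{-2}(1+\eta)^{-K}\sigma_K^2 .
\]
Summation by parts gives
\begin{gather*}
\sum\psi_k(H_k-H_{k+1})\le c_m,\qquad \sum\psi_k^2\Delta_k\le Z+2\Omega,\\
\frac6\eps\sum\psi_k\Delta_k\le\frac6\eps\bigl(\psi_{k_0}\sigma_K^2+\eta\Omega\bigr)=\frac{Z+\Omega}2 .
\end{gather*}
Multiplying \eqref{e:rec} by $\psi_k$ and summing, we find $\Omega\le c_m+c_m\sqrt{Z+2\Omega}+(Z+\Omega)/2$. Hence $\Omega\le c_m(1+Z)$.

On the other hand, $\Omega\ge K^2\sigma_{4K}^2/2$ and $\eta^{-1}\le12K$. Finally, $(1+\eta)^{-1}\le e^{-\eps/24}\le\lambda^{1/48}$, because $\lambda\ge e^{-2\eps}$ for $\eps\le\frac12$. These estimates give the claim.
\end{proof}

We can now identify the worst case among consistent problems.

\begin{theorem}[worst-case residual: consistent problems]\label{t:consistent}
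For $m\ge3$, $\lambda\in[0,1]$ and $k\ge1$,
\[
\frac1{80}\Bigl(\frac1k+\frac{\lambda^{3mk}}{k^{3/4}}\Bigr)\le W_m^\cap(\lambda,k)\le c_m\Bigl(\frac1k+\frac{\lambda^{k/700}}{k^{3/4}}\Bigr).
\]
The upper bound also holds for $m=2$. For every $m\ge2$,
\[
\tfrac1{40}k^{-3/4}\le W_m^\cap(1,k)\le c_mk^{-3/4}.
\]
\end{theorem}
\begin{proof}
The lower bounds follow from Proposition \ref{p:cone} and from Proposition \ref{p:eigen}(i) with $\mu=1-\frac1{2k}$. For $\lambda<\frac12$ the upper bound follows from Theorem \ref{t:general}(i). So let $\lambda\ge\frac12$ and $d_0=1$.

For $h\ge1$ write
\[
hv_k=(x^k-x^{k+h})+\sum_{j<h}(v_k-v_{k+j})
\]
and take $\ell^2$ norms over $K\le k<2K$. By \eqref{e:standard}, the sequence $(v_k-v_{k+1})_{k\ge K}$ has norm at most $\sqrt m\,\sigma_K$. Hence $(v_k-v_{k+j})_{k\ge K}$ has norm at most $j\sqrt m\,\sigma_K$. Lemma \ref{l:diffusive} now gives
\[
h\sqrt K\,\sigma_{2K}\le\sqrt{c_mh}+\tfrac12h(h-1)\sqrt m\,\sigma_K .
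\]
The choice $h=\lceil\frac12\sqrt{K/m}\rceil$ yields $\sigma_{2K}\le c_mK^{-3/4}+\sigma_K/4$. Since $2^{3/4}/4<1$, induction along the powers of two and the monotonicity of $\sigma_k$ show that
\begin{equation}\label{e:34}
\sigma_k\le c_mk^{-3/4}\qquad(k\ge1).
\end{equation}
This settles $\lambda=1$. In general we claim that
\[
\sigma_{4K}\le c_m\bigl(K^{-1}+\lambda^{K/96}K^{-3/4}\bigr).
\]
For $\eps K\ge1$ this follows from Lemma \ref{l:damping} and \eqref{e:34}. For $\eps K<1$ it follows from \eqref{e:34}, since then $\lambda^K\ge e^{-2}$. For $k\ge4$ take $K=\lfloor k/4\rfloor\ge k/7$. For $k<4$ use $\sigma_k\le2$.
\end{proof}

\begin{remark}
The examples depend on $k$, as is usual for worst-case bounds. In $\ell^2$, a single instance shows that the exponent $3/4$ cannot be raised. Take $\lambda=1$ and form the direct sum of the examples of Proposition \ref{p:cone} for $k=2^j$, $j\ge1$, dividing the $j$th starting point by $j$. This gives a closed convex cone and a closed subspace with $\sigma_k\ge ck^{-3/4}/\log k$ for some $c>0$ and all $k\ge2$.
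\end{remark}

\subsection{Linear rates under an error bound}
The last theorem gives the optimal form of the linear rate in \cite[Theorem 3]{DJL} for convex sets.

\begin{theorem}[linear rates]\label{t:linear}
Let $\lambda\in[0,1]$, $\kappa\ge1$ and $\nu:=\kappa\min\{\kappa,(1-\lambda)^{-1/2}\}$.
\begin{enumerate}[(i)]
\item Let $m\ge2$. Suppose that \eqref{e:eb} holds on a closed ball $\mathcal B$ centered at a fixed point, and let $x^0\in\mathcal B$. Then
\[
d_k\le2^{\,1-k/(c_m\nu)}d_0\qquad(k\ge0).
\]
If the problem is consistent, this holds with $\kappa$ in place of $\nu$.
\item Let $m\ge3$, $\kappa\ge32$ and $\lambda<1$. There are polyhedra in dimension at most $8$, and a point $x^0\notin\Fix T$, satisfying the hypotheses of (i) with
\[
d_k\ge2^{-600k/\nu}d_0\qquad(k\ge0).
\]
\item Let $m\ge3$, $\kappa\ge32$ and $\lambda\in[0,1]$. There are a consistent collection and a point $x^0\notin\Fix T$ satisfying the hypotheses of (i) with $d_k\ge2^{-6k/\kappa}d_0$ for all $k$.
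\end{enumerate}
\end{theorem}
\begin{proof}
Part (i). The ball $\mathcal B$ is invariant under $T$. It therefore suffices to find $j\le c_m\nu$, or $j\le c_m\kappa$ in the consistent case, with $d_j\le d_0/2$. By \eqref{e:standard}, $d_{k+1}^2\le(1-1/(m\kappa^2))d_k^2$, so $j=\lceil2m\kappa^2\rceil$ works. By Theorem \ref{t:general}(i), $d_j\le\kappa\sigma_j\le(m+1)\kappa\eps^{-1/2}d_0/j$. This proves the general bound, and the consistent bound for $\lambda<\frac12$.

Now let the problem be consistent with $\lambda\ge\frac12$, and put $h:=\lceil\kappa\rceil$. Fix $k$. The contraction $y\mapsto(x^k+hTy)/(1+h)$ has a fixed point $y\in\mathcal B$. Then $e:=x^k-y=h(y-Ty)$, and \eqref{e:eb} gives
\[
d_k\le\|e\|+\kappa\|e\|/h\le2\|e\| .
\]
Since $Ty=y-e/h$ and $T$ is nonexpansive,
\[
\|x^{l+1}-y\|^2+\tfrac2h\ip{e}{x^{l+1}-y}\le\|x^l-y\|^2 .
\]
Sum over $k\le l<k+h$ and write $x^{l+1}-y=e+(x^{l+1}-x^k)$ in the inner product. This gives
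\[
\|e\|\le\frac2h\sum_{j=1}^h\|x^{k+j}-x^k\| .
\]
By Lemma \ref{l:diffusive}, $\sum_kd_k^2\le c_mh\,d_0^2$. As $d_k$ is nonincreasing, $d_j^2\le c_m\kappa\,d_0^2/(j+1)$, which suffices.

Parts (ii) and (iii). We use $1-t\ge2^{-3t}$ for $0\le t\le\frac34$. Note that property (P) implies \eqref{e:eb} with the given $\kappa$ once $|1-\mu|\ge2/\kappa$.

Proposition \ref{p:eigen}(i) with $\mu=1-2/\kappa$ proves (iii). It also proves (ii) for $\lambda<\frac12$, where $\nu\le\sqrt2\kappa$. For $\frac12\le\lambda<1$, apply Proposition \ref{p:eigen}(ii) with
\[
\beta:=\max\bigl\{8/\kappa,\ (8\sqrt\eps/\kappa)^{1/2}\bigr\}\le\tfrac12 .
\]
Then $|1-\mu|\ge2/\kappa$ and $\beta^2\le64/\nu$, so $|\mu|\ge1-3\beta^2\ge2^{-576/\nu}$.
\end{proof}

\begin{remark}[other gauges]
Let $\lambda<1$, and replace the right side of \eqref{e:eb} by $\kappa\|x-Tx\|^\gamma$ with $0<\gamma<1$. Theorem \ref{t:general}(i), applied from $x^k$, gives $d_{2k}\le\kappa\bigl((m+1)\eps^{-1/2}d_k/k\bigr)^\gamma$. Induction along the powers of two yields $d_k=O(k^{-\gamma/(1-\gamma)})$. This exponent is twice the one available for general averaged mappings \cite[Theorem 3.3]{BLT17}.
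\end{remark}

\begin{remark}[scope]
Polyhedra are prox-regular, so the examples also limit any local estimate for the nonconvex sets of \cite{DJL} that is stated in terms of $m$, $\lambda$ and $\kappa$. In particular, taking $1-\lambda\le\kappa^{-2}$ in Theorem \ref{t:linear}(ii) shows that no estimate independent of $\lambda$ can improve on the order $\kappa^2$. Our upper bounds, by contrast, use convexity. We have not determined the optimal dependence on $m$, the constant in the exponent of $\lambda^{\Theta(k)}$, or whether Theorem \ref{t:linear}(ii) extends to $\lambda=1$.
\end{remark}

\end{document}
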